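# Level statistics of disordered bosons beyond the positive cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lück, Sommers and Zirnbauer found GUE bulk statistics in a random matrix model of bosons whose quadratic Hamiltonian is positive. Stable motion does not require positivity, and we ask how far their conclusion survives without it. We take a Gaussian Hamiltonian for $N$ modes, with pairing strength $\gamma\in(0,1)$ and no time-reversal symmetry, and condition it on dynamical stability. For the spacings next to a randomly chosen level, the single-boson energies have GUE statistics if $\gamma\sqrt N\to0$, but GSE statistics if $\gamma\sqrt N\to\infty$. In the second case their absolute values have GOE statistics, and the Krein signatures alternate with $O(\sqrt N/\gamma)$ exceptions on average. For fixed $\gamma$ the lowest frequencies follow the chiral GOE. For a GOE stability matrix, the probability of stable motion is $2^{-N^2/2}\big(e/(2\pi N)\big)^{N/4}e^{O(\sqrt N)}$.

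## I. INTRODUCTION

Small oscillations about a stationary state of a bosonic system are governed by a quadratic Hamiltonian. For a ground state this Hamiltonian is positive, which makes the motion stable. Many stationary states are stable without being ground states; examples are a vortex in a trapped condensate and a charge in a Penning trap. Some of their normal modes carry negative energy. The sign of the energy of a mode is called its Krein signature [2].

For ground states, Lück, Sommers and Zirnbauer [1] solved a random matrix model supported on the cone of positive Hamiltonians. In the bulk they found the correlations of the Gaussian Unitary Ensemble (GUE), as the absence of time-reversal symmetry suggests. They set aside Hamiltonians with independent entries, since these are mostly unstable. What remains of a Gaussian ensemble if only its unstable members are removed? Does it still have GUE statistics?

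Several works border on these questions. Huckleberry and Schaffert [3] proposed a general construction of ensembles of stable generators. Beenakker *et al.* [4], following a suggestion of Lamacraft, tabulated numerically the number of oscillatory modes of a Gaussian Hamiltonian. Araya Day and Beenakker [5] computed the instability probability of a negative-energy mode coupled to a chaotic bath of positive-energy modes. For the opposite extreme, where every mode is hyperbolic, the probability was found by Krivonogov and Churkin [6]. The nearest analogue of the effect found below is that a real Ginibre matrix conditioned on a real spectrum has the eigenvalue law of the Gaussian Orthogonal Ensemble (GOE) [7].

To define the model, let $a_1,\dots,a_N$ be boson operators and put

$$H=\sum_{i,j}\Big(A_{ij}a_i^\dagger a_j+\tfrac12B_{ij}a_i^\dagger a_j^\dagger+\tfrac12\bar B_{ij}a_ia_j\Big),\qquad A=A^\dagger,\quad B=B^t .$$

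For $0<\gamma<1$ we use the probability measure

$$d\mathbb P\propto\exp\big(-\gamma^2\,\mathrm{Tr}A^2-(1-\gamma^2)\,\mathrm{Tr}B^\dagger B\big)\,dA\,dB. \tag{1.1}$$

Like the measure of [1], it is $\mathrm U_N$-invariant and imposes no time-reversal symmetry. The pairing terms have relative size $\gamma/\sqrt{1-\gamma^2}$. At $\gamma^2=\frac12$ the real $2N\times2N$ stability matrix $h$ of [1] is a GOE matrix.

We call $H$ *stable* if its Heisenberg evolution is bounded. Let $P_N$ be the probability of this event, and let $\nu$ be the measure (1.1) conditioned on it. Almost every stable $H$ has a normal form

$$H=\sum_jE_j\,b_j^\dagger b_j+\text{const},\qquad E_j=\sigma_j\omega_j,\qquad 0<\omega_1<\dots<\omega_N,\quad\sigma_j=\pm1 .$$

We refer to the $E_j$ as *energies*, the $\omega_j$ as *frequencies*, and the $\sigma_j$ as *signatures*. The positive cone is one of the $2^N$ signature patterns, and on it energies and frequencies coincide.

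Bulk statistics are understood as follows. Put $L=\sqrt{2N}/\gamma$ and $\rho(E)=\frac{2N}{\pi L}\sqrt{(1-E^2/L^2)_+}$. Choose one of the energies, $E$, uniformly at random. Take the $n$ gaps that follow it in the ordered list of energies, and multiply them by $\rho(E)$. The energies have *GUE statistics* if, for every $n$, the joint law of $E/L$ and these gaps tends to the product of the semicircle law and the law of $n$ consecutive unit-mean GUE bulk spacings. The definitions for the GOE and the Gaussian Symplectic Ensemble (GSE) are the same. For frequencies one uses $2\rho$ and the quarter-circle law.

Our results are the following.

**1. Bulk statistics** (Sect. VI A). Let $N\to\infty$, with $\gamma$ allowed to depend on $N$. Under $\nu$,

$$\gamma\sqrt N\to0\quad\Longrightarrow\quad\text{the energies have GUE statistics;} \tag{1.2}$$

$$\gamma\sqrt N\to\infty\quad\Longrightarrow\quad\text{the energies have GSE, and the frequencies GOE, statistics.} \tag{1.3}$$

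Thus the GUE law extends to the stable Gaussian ensemble while the pairing matrix elements are small compared with the level spacing, and it fails once they are large. In particular it fails for every fixed $\gamma$. We do not determine the crossover at $\gamma\sqrt N\asymp1$.

**2. Alternation** (Sects. IV and V A). For all $N$, $\gamma$ and $j<N$,

$$\nu\big(\sigma_j=\sigma_{j+1}\mid\omega_1,\dots,\omega_N\big)\le\kappa\,(\omega_{j+1}-\omega_j),\qquad\kappa=\sqrt{2/\pi}. \tag{1.4}$$

The mean number of indices with $\sigma_j=\sigma_{j+1}$ is at most $C\sqrt N/\gamma$, with an absolute constant $C$.

**3. Probability of stability** (Sect. V). With $\Lambda=(1-\gamma^2)^{N(N+1)/2}$ and absolute implied constants,

$$\ln\frac{P_N}{\Lambda}=\begin{cases}-\dfrac N4\ln\dfrac{\pi\gamma^2N}{e}+O(\sqrt N/\gamma),&\gamma\sqrt N\ge1,\\[2mm] O(\gamma N^{3/2}),&\gamma\sqrt N\le1.\end{cases} \tag{1.5}$$

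At $\gamma^2=\frac12$ this is the formula in the abstract. The positive cone then has the far smaller probability $3^{-N^2+o(N^2)}$ [8].

**4. Low frequencies** (Sect. VI B). For fixed $\gamma$ and $n$, the vector $\sqrt N(\omega_1,\dots,\omega_n)$ has the same limit law under $\nu$ as under the chiral GOE $\mu_1$ defined in (2.4). In particular,

$$\nu\big(\gamma\sqrt N\,\omega_1>s\big)\to e^{-s^2}\qquad(s\ge0). \tag{1.6}$$

The starting point is a Pfaffian formula for the joint law of frequencies *and* signatures (Sect. III). We never compute its correlation kernel. Instead, the trivial bound $|\langle\sigma_i\sigma_j\rangle|\le1$ gives an inequality between Pfaffians of different sizes, and this one inequality controls both sides of the threshold.

## II. STABLE HAMILTONIANS AND REFERENCE ENSEMBLES

This section lists the known facts that we use. We write $\Delta(x)=\prod_{i<j}(x_j-x_i)$. Constants $c,C$ are positive and absolute unless stated otherwise.

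### A. Normal form

The Heisenberg evolution of $(a,a^\dagger)$ is $e^{-iXt}$, where

$$X=\begin{pmatrix}A&B\\-\bar B&-\bar A\end{pmatrix}.$$

The matrix $iX$ lies in the Lie algebra $\mathfrak g$ of the Bogoliubov group $G\cong\mathrm{Sp}_{2N}(\mathbb R)$. Let $K\cong\mathrm U_N$ be the block-diagonal subgroup and $T$ the diagonal torus. Call $E\in\mathbb R^N$ *regular* if the numbers $|E_j|$ are distinct and nonzero. Up to a null set, the stable $X$ are the matrices

$$X=g\,\mathrm{diag}(E,-E)\,g^{-1},\qquad gT\in G/T,\quad E\text{ regular}, \tag{2.1}$$

and these form an open set [9]. The vector $E$ is unique up to permutations. Computing $\mathrm{Tr}X^2$ gives

$$|E|^2=\mathrm{Tr}A^2-\mathrm{Tr}B^\dagger B. \tag{2.2}$$

The Jacobian computed in Sect. III B of [1] does not depend on positivity:

$$dA\,dB\propto\Delta(E)^2\prod_{i\le j}(E_i+E_j)^2\;dE\,dg_T, \tag{2.3}$$

where $dg_T$ is the invariant measure on $G/T$.

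### B. The GUE and the chiral GOE

With each spectrum counted once, the eigenvalue law of $A$ under (1.1) is

$$d\mu_{\rm GUE}=\frac{2^{N(N-1)/2}\gamma^{N^2}}{\pi^{N/2}\prod_{j<N}j!}\,\Delta(E)^2e^{-\gamma^2|E|^2}dE .$$

On the chamber $0<\omega_1<\dots<\omega_N$ define, for $a\ge0$,

$$d\mu_a=\mathcal N_a^{-1}\,\Delta(\omega^2)\prod_j\omega_j^{\,a}e^{-\gamma^2\omega_j^2}d\omega_j. \tag{2.4}$$

For integer $a$ this is the chiral GOE, the law of the singular values of a real $N\times(N+a)$ Gaussian matrix with entries of variance $1/(2\gamma^2)$. Selberg's integral [10] gives

$$\mathcal N_a=\frac{\gamma^{-N(N+a)}}{(2\sqrt\pi)^{N}}\prod_{j=1}^N\Gamma\Big(\frac j2\Big)\Gamma\Big(\frac{j+a}2\Big),\qquad\text{whence}\qquad 0\le\frac{d^2}{da^2}\ln\mathcal N_a\le C\ln 2N. \tag{2.5}$$

We need four further facts.

**(a) Scaling limits.** In the sense of Sect. I, $\mu_{\rm GUE}$ has GUE statistics and $\mu_1$ has GOE statistics [10]. Under $\mu_1$, the vector $\gamma\sqrt N(\omega_1,\dots,\omega_n)$ converges in law [11]. If $s_1,s_2,\dots$ are consecutive GOE bulk spacings, then $\frac12(s_1+s_2),\frac12(s_3+s_4),\dots$ are consecutive GSE bulk spacings (Mehta and Dyson [12]).

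**(b) Largest level.** By the Gaussian norm bound and Gaussian concentration [13], for $t\ge0$,

$$\int e^{t\omega_N}d\mu_1\le\exp\big(2t\sqrt N/\gamma+t^2/(4\gamma^2)\big).$$

**(c) Small levels** (Szarek [14]). One has $\mu_0(\omega_j\le x)\le(C\gamma\sqrt N\,x/j)^{j^2}$. Summing over $j$, the mean number of levels below $x$ is at most $C\gamma\sqrt N\,x$. Moreover, for $j<N/2$, one has $cj\le\gamma\sqrt N\,\omega_j\le Cj$ with probability at least $1-Ce^{-cj^2}$. This last statement holds for $\mu_0$, and by interlacing for $\mu_1$.

**(d) Monotonicity.** By a *log-gas* we mean a probability density on the chamber proportional to $\Delta(x^2)\prod_jW(x_j)$, where $W$ is positive on an interval $(0,x_*)$, $x_*\le\infty$, and zero beyond it. Since $\partial_i\partial_j\ln(x_j^2-x_i^2)\ge0$, a log-gas satisfies the FKG inequality [15]. Hence reweighting it by a nondecreasing function makes it stochastically larger, and reweighting by a nonincreasing function makes it smaller. We write $\preceq$ for the coordinatewise stochastic order. For instance, $\mu_a\preceq\mu_{a'}$ when $a\le a'$.

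## III. JOINT LAW OF FREQUENCIES AND SIGNATURES

Put $\zeta=E+i\eta$, and let $\langle\cdot\rangle_\eta$ be the average over $\eta\in\mathbb R^N$ with weight $\pi^{-N/2}e^{-|\eta|^2}$. We first show that the restriction of $\mathbb P$ to the stable set gives the energies the distribution

$$d\mathbb P(E)=\Lambda\,R(E)\,d\mu_{\rm GUE}(E),\qquad R(E)=\Big\langle\frac{\Delta(\zeta)}{\Delta(E)}\prod_{i\le j}\frac{E_i+E_j}{\zeta_i+\zeta_j}\Big\rangle_\eta. \tag{3.1}$$

Its total mass is $P_N$.

### A. Reduction to an orbital integral

By (2.2), the exponent in (1.1) equals $(1-\gamma^2)|E|^2-\mathrm{Tr}A^2$. By (2.3), the density of $E$ is therefore

$$\gamma^{N^2}\Lambda\,e^{(1-\gamma^2)|E|^2}\,\Delta(E)^2\prod_{i\le j}(E_i+E_j)^2\int_{G/T}e^{-\mathrm{Tr}A^2}dg_T, \tag{3.2}$$

up to a factor depending only on $N$. Here $A$ is the upper left block of (2.1).

The integral is covered by a formula of Duflo, Heckman and Vergne [16]. We use it in the following form. For regular $E$ and $\varphi(A)=e^{-\mathrm{Tr}A^2}$,

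$$\Delta(E)\int_{G/T}\varphi(A)\,dg_T=c_N\int\Delta(t)\,\varphi(\mathrm{diag}\,t)\,dZ,\qquad t_i=E_i+\sum_j(E_i+E_j)|Z_{ij}|^2. \tag{3.3}$$

The variable $Z$ runs over the complex symmetric $N\times N$ matrices. It matters that $c_N$ is the same for all signature patterns, so we include a proof. It is a standard deformation argument for equivariant forms; compare [17].

### B. Proof of (3.3) and (3.1)

Write $\mathfrak g=\mathfrak k\oplus\mathfrak p$, where $\mathfrak p$ consists of the Hermitian matrices $Y=\begin{pmatrix}0&Z\\\bar Z&0\end{pmatrix}$. Put $(\xi,\xi')=-\frac12\mathrm{Tr}\,\xi\xi'$ and $\lambda=i\,\mathrm{diag}(E,-E)$. The diagonal part of $\lambda+\frac12[Y,[Y,\lambda]]$ is $\tau=i\,\mathrm{diag}(t,-t)$.

Use the global coordinates $g=ke^Y$ on $G$, and consider the one-forms

$$\vartheta_1=(\lambda,g^{-1}dg),\qquad\vartheta_0=(\tau,k^{-1}dk)-\tfrac12(\lambda,[Y,dY]),\qquad\vartheta_r=(1-r)\vartheta_0+r\vartheta_1 ,$$

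where $0\le r\le1$. They are invariant under $K$ on the left and $T$ on the right. The generator of right translation by $\xi\in\mathrm{Lie}\,T$ has $k^{-1}\dot k=\xi$ and $\dot Y=[Y,\xi]$. On it, every $\vartheta_r$ takes the constant value $(\lambda,\xi)$. Hence $\alpha=\vartheta_1-\vartheta_0$ and $\beta_r=d\vartheta_r$ descend to $G/T$, which has dimension $2N^2$.

Let $\iota_\xi$ denote contraction with the generator of left translation by $\xi\in\mathfrak k$. Define $m_r:G/T\to\mathfrak k$ by $(m_r,\xi)=\iota_\xi\vartheta_r$. Then $d(m_r,\xi)=-\iota_\xi\beta_r$, and

$$m_0=k\tau k^{-1},\qquad m_1=k\big(\cosh(\mathrm{ad}\,Y)\lambda\big)k^{-1}=i\,\mathrm{diag}(A,-\bar A).$$

The operator $\mathrm{ad}\,Y$ is self-adjoint for the norm $\|\xi\|^2=\frac12\mathrm{Tr}\,\xi^\dagger\xi$, and $\cosh x\ge1+x^2/2$. Therefore

$$(k^{-1}m_rk,\lambda)\ge\|\lambda\|^2+\tfrac12\|[Y,\lambda]\|^2 .$$

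Since $E$ is regular, the right side grows quadratically in $Y$.

For the moment let $\varphi$ be a smooth, $K$-invariant function of compact support on $\mathfrak k$. By the last inequality, the functions $\varphi(m_r)$ are supported in a common compact set. The identity $\iota_\xi(\alpha\wedge\beta_r^{N^2})=0$, valid for reasons of degree, gives

$$\frac{\partial}{\partial r}\Big(\varphi(m_r)\,\beta_r^{N^2}\Big)=N^2\,d\Big(\varphi(m_r)\,\alpha\wedge\beta_r^{N^2-1}\Big).$$

By Stokes' theorem, $\int\varphi(m_r)\beta_r^{N^2}$ does not depend on $r$.

Splitting $\mathfrak g/\mathrm{Lie}\,T$ into root planes shows that $\beta_1^{N^2}$ is a fixed multiple of $\Delta(E)\prod_{i\le j}(E_i+E_j)\,dg_T$. To evaluate $\beta_0$, use tangent vectors for which $k^{-1}dk$ has zero diagonal. On them $\beta_0$ is the direct sum of $-(\tau,[\cdot,\cdot])$ on $\mathfrak k/\mathrm{Lie}\,T$ and $-(\lambda,[\cdot,\cdot])$ on $\mathfrak p$. So $\beta_0^{N^2}$ is a fixed multiple of $\Delta(t)\prod_{i\le j}(E_i+E_j)\,dk_T\,dZ$.

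This proves (3.3) for compactly supported $\varphi$. The Gaussian case follows by monotone convergence on the left and dominated convergence on the right.

Next, since $\Delta$ is harmonic, a shift of contours gives

$$\Delta(t)\,e^{-|t|^2}=\pi^{-N/2}\int\Delta(\zeta)\,e^{\zeta\cdot\zeta-2\zeta\cdot t}\,d\eta .$$

For $t$ as in (3.3), the exponent is

$$-|E|^2-|\eta|^2-\sum_{i,j}(\zeta_i+\zeta_j)(E_i+E_j)|Z_{ij}|^2 .$$

The coefficients in the sum have real parts $(E_i+E_j)^2>0$. We may therefore do the Gaussian $Z$-integral first. Inserting the result in (3.2) gives (3.1), up to a factor depending only on $N$.

To find that factor, let $\gamma\to0$ at fixed $N$. Then $\gamma B\to0$ in probability, while the law of $\gamma A$ is fixed. So $P_N\to1$, and the law of $\gamma E$ tends to that of the spectrum of $\gamma A$. Also, $R(sE)\to1$ as $s\to\infty$, locally uniformly on the regular set. The factor is therefore $1$.

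### C. Pfaffian form

Put

$$f(x)=e^{x^2}\mathrm{erfc}\,x=\frac2{\sqrt\pi}\int_0^\infty e^{-s^2-2xs}ds .$$

For $0\le x\le y$ define

$$\begin{aligned}u(x,y)&=\frac4\pi\iint_{|s|<t}e^{-s^2-t^2+2xs-2yt}\,ds\,dt=f\Big(\frac{y+x}{\sqrt2}\Big)f\Big(\frac{y-x}{\sqrt2}\Big),\\ v(x,y)&=\frac4\pi\iint_{|s|<t}\mathrm{sgn}(s)\,e^{-s^2-t^2+2xs-2yt}\,ds\,dt,\\ w(x,y)&=f(x)f(y)+v(x,y).\end{aligned} \tag{3.4}$$

Let $\Pi(\omega,\sigma)$ be the Pfaffian of the antisymmetric matrix with entries

$$w(\omega_i,\omega_j)-\sigma_i\sigma_j\,u(\omega_i,\omega_j)\qquad(i<j).$$

For odd $N$ the matrix is bordered by a row with index $0$ and entries $f(\omega_j)$. We claim that

$$d\mathbb P(\omega,\sigma)=\Lambda\,(2\gamma)^{-N}\,\Pi(\omega,\sigma)\,d\mu_1(\omega). \tag{3.5}$$

Indeed, the definition of $R$ gives

$$\Delta(E)^2R(E)=\pi^{N/2}\Delta(\omega^2)\prod_j\omega_j\;\Big\langle\prod_j\frac{\sigma_j}{\sqrt\pi\,\zeta_j}\prod_{i<j}\frac{\zeta_j-\zeta_i}{\zeta_j+\zeta_i}\Big\rangle_\eta. \tag{3.6}$$

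By Schur's identity, the last product is the Pfaffian of its factors; for odd $N$ one adjoins $\zeta_0=0$. The $\eta_j$ are independent, so the average can be taken entry by entry.

From $\langle e^{-2s\zeta_j}\rangle_\eta=e^{-s^2-2sE_j}$ we get $\langle\sigma_j/(\sqrt\pi\,\zeta_j)\rangle_\eta=f(\omega_j)$. The $(i,j)$ entry is unchanged when both signatures are reversed, so take $\sigma_j=1$. Then $\zeta_j$ and $\zeta_i+\zeta_j$ have positive real parts, and

$$\frac{\zeta_j-\zeta_i}{\zeta_i\zeta_j(\zeta_j+\zeta_i)}=\frac1{\zeta_i\zeta_j}-8\iint_{0<s<t}e^{-2s\zeta_i-2t\zeta_j}\,ds\,dt .$$

Multiplying by $\sigma_i/\pi$ and averaging gives $w-\sigma_iu$. Thus the average in (3.6) is $\Pi(\omega,\sigma)$. Formula (3.5) follows on using $\mathcal N_1=2^{-N(N+1)/2}\gamma^{-N(N+1)}\prod_{j<N}j!$.

For equal energies the averaged expression is antisymmetric in $\eta_i,\eta_j$, so $w-u$ vanishes on the diagonal. Also $v(0,y)=0$. Hence

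$$w(x,x)=f(\sqrt2\,x),\qquad w(0,y)=f(y). \tag{3.7}$$

## IV. ALTERNATION OF THE SIGNATURES

Each index occurs exactly once in every term of a Pfaffian. The average $\Pi(\omega)=2^{-N}\sum_\sigma\Pi(\omega,\sigma)$ is therefore the Pfaffian with entries $w(\omega_i,\omega_j)$, bordered as before. Likewise, the coefficient of $\sigma_i\sigma_j$ in $\Pi(\omega,\sigma)$ comes from a single cofactor. Let $\omega^{ij}$ be the configuration with $\omega_i$ and $\omega_j$ removed. Then the correlation of two signatures, given the frequencies, is

$$\langle\sigma_i\sigma_j\rangle_\omega=(-1)^{j-i}\,u(\omega_i,\omega_j)\,\frac{\Pi(\omega^{ij})}{\Pi(\omega)}\qquad(i<j). \tag{4.1}$$

By (3.2), $\Pi(\omega,\sigma)>0$ for every $\sigma$. So (4.1) is a true expectation and has modulus at most one. This gives our basic inequality:

$$u(\omega_i,\omega_j)\,\Pi(\omega^{ij})\le\Pi(\omega). \tag{4.2}$$

It holds for every $N$ and extends by continuity to the closed chamber. By induction from $\Pi(\emptyset)=1$ and $\Pi(x)=f(x)$, it shows that $\Pi>0$ there too.

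Regard $\Pi$ as a symmetric function of any finite number of points in $[0,\infty)$, and put

$$\theta(\omega)=\Pi(\omega)\prod_jf(\sqrt2\,\omega_j)^{-1/2}.$$

*The value of $\theta$ is unchanged when two equal points are deleted.* To see this, let $\omega_j=\omega_{j+1}=x$. The Pfaffian is affine in its $(j,j+1)$ entry. It vanishes if that entry is replaced by zero, since two rows then coincide. Thus $\Pi(\omega)=w(x,x)\Pi(\omega^{j,j+1})$, and (3.7) applies. By (3.7), bordering is the same as adding a point at $0$. It follows that a point at $0$ can also be deleted.

In terms of $\theta$, inequality (4.2) reads $\theta(\omega,x,y)\ge\hat u(x,y)\,\theta(\omega)$, where

$$\hat u(x,y)=\mathrm{erfc}\Big(\frac{|y-x|}{\sqrt2}\Big)\frac{\mathrm{erfc}\big((x+y)/\sqrt2\big)}{\sqrt{\mathrm{erfc}(\sqrt2x)\,\mathrm{erfc}(\sqrt2y)}}\;\ge\;1-\kappa|y-x| .$$

The last step uses the log-concavity of erfc, which makes the fraction at least $1$.

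Now apply the inequality to a system with two additional modes:

$$\theta(\omega,x)=\theta(\omega,y,x,y)\ge(1-\kappa|y-x|)\,\theta(\omega,y).$$

Interchanging $x$ and $y$, and subdividing the interval between them, we obtain

$$|\ln\theta(\omega,x)-\ln\theta(\omega,y)|\le\kappa|x-y|. \tag{4.3}$$

So $\ln\theta$ is Lipschitz in each variable, with a constant independent of $N$.

Move $\omega_N$ to $\omega_{N-1}$, then $\omega_{N-2}$ to $\omega_{N-3}$, and so on, moving an unpaired last point to $0$. All points can then be deleted, and the total displacement is at most $\omega_N$. Hence

$$|\ln\theta(\omega)|\le\kappa\,\omega_N. \tag{4.4}$$

Finally, let $s=\omega_{j+1}-\omega_j$. Equations (4.1) and (4.3) give

$$-\langle\sigma_j\sigma_{j+1}\rangle_\omega=\hat u(\omega_j,\omega_{j+1})\,\frac{\theta(\omega^{j,j+1})}{\theta(\omega)}\ge(1-\kappa s)_+\,e^{-\kappa s}\ge1-2\kappa s .$$

This is (1.4).

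## V. PROBABILITY OF STABLE MOTION

We now prove (1.5). The same estimates compare $\nu$ with the two reference ensembles. Both cases involve the function

$$\chi(x)=-\ln\big(\sqrt\pi\,xf(x)\big)=-\ln\int_0^\infty e^{-s-s^2/(4x^2)}ds .$$

It is positive and decreasing, has a logarithmic singularity at $0$, and is at most $1/(2x^2)$ by Jensen's inequality. In particular it is integrable on $(0,\infty)$.

### A. Strong pairing

Let $\gamma\sqrt N\ge1$. Summing (3.5) over the signatures gives

$$d\mathbb P(\omega)=\Lambda\,\gamma^{-N}(2\pi)^{-N/4}\,\frac{\mathcal N_{1/2}}{\mathcal N_1}\,e^{V}d\mu_{1/2},\qquad V=\ln\theta-\frac12\sum_j\chi(\sqrt2\,\omega_j). \tag{5.1}$$

By (4.4), $V\le\omega_N$. Since $\mu_{1/2}\preceq\mu_1$, fact (b) gives

$$\int e^{2V}d\mu_{1/2}\le\int e^{V+\omega_N}d\mu_{1/2}\le\int e^{2\omega_N}d\mu_1\le e^{5\sqrt N/\gamma}. \tag{5.2}$$

For a lower bound we use Jensen's inequality, (4.4), and $\mu_0\preceq\mu_{1/2}\preceq\mu_1$:

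$$\ln\int e^Vd\mu_{1/2}\ge-\int\omega_N\,d\mu_1-\int\sum_j\chi(\omega_j)\,d\mu_0\ge-C\sqrt N/\gamma. \tag{5.3}$$

Here the last integral is at most $C\gamma\sqrt N\int_0^\infty\chi$, by fact (c) and an integration by parts.

By (2.5) and Stirling's formula,

$$\ln\frac{\mathcal N_{1/2}}{\mathcal N_1}=\frac N2\ln\gamma-\frac N4\ln\frac N{2e}+O(\ln2N).$$

Integrating (5.1) now gives the first line of (1.5).

The bounds (5.2) and (5.3) also give

$$\int\omega_N\,d\nu\le\ln\int e^{\omega_N}d\nu\le C\sqrt N/\gamma .$$

Summing (1.4) over $j$ yields the stated bound on the mean number of equal neighboring signatures. For $\gamma\sqrt N<1$ that bound is trivial.

Lastly, let $S$ be any measurable set of frequency configurations. The Cauchy–Schwarz inequality gives

$$\nu(S)\le e^{C\sqrt N/\gamma}\mu_{1/2}(S)^{1/2},\qquad\mu_{1/2}(S)^2\le\frac{\mathcal N_0\,\mathcal N_1}{\mathcal N_{1/2}^2}\,\mu_1(S).$$

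The ratio of normalization constants is at most $(2N)^C$ by (2.5). Hence

$$\nu(S)\le e^{C\sqrt N/\gamma}\,\mu_1(S)^{1/4}. \tag{5.4}$$

### B. Weak pairing

Let $\gamma\sqrt N\le1$. We start with an upper bound on $R$. Since $|E_i+E_j|\le|\zeta_i+\zeta_j|$, we have $\Delta(E)^2R(E)^2\le\langle|\Delta(\zeta)|^2\rangle_\eta$.

For independent copies $z_j$ of a centered complex Gaussian variable $z$, not necessarily circular,

$$\mathbb E|\Delta(z_1,\dots,z_N)|^2=(\mathbb E|z|^2)^{N(N-1)/2}\prod_{j\le N}j!\,.$$

This holds because the Wick powers of $z$ are monic orthogonal polynomials with squared norms $j!\,(\mathbb E|z|^2)^j$. Apply it to $\zeta_j$ and to $E_j$, taking the $E_j$ independent with variance $1/(2\gamma^2)$. The quotient of the two results gives

$$\int R^2\,d\mu_{\rm GUE}\le(1+\gamma^2)^{N(N-1)/2}\le e^{\gamma N^{3/2}}. \tag{5.5}$$

For the lower bound on $P_N$ we follow $\Pi$ along rays. Let $\mathcal D=\sum_j\omega_j\partial_j$, and put $\psi(x)=-x\chi'(x)>0$, so that $(1+\mathcal D)f=\psi f$. For a function $\phi$ write

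$$\phi_{ij}=\phi\Big(\frac{\omega_j+\omega_i}{\sqrt2}\Big)+\phi\Big(\frac{\omega_j-\omega_i}{\sqrt2}\Big).$$

Rescaling $s$ and $t$ in (3.4) shows that $2+\mathcal D$ acts on $u$ and $v$ by inserting the factor $2(s^2+t^2)$ in the integrand. At the point $(\omega_i,\omega_j)$ we therefore have

$$|v|\le u,\qquad|(2+\mathcal D)v|\le(2+\mathcal D)u=\psi_{ij}\,u .$$

Abbreviate $f_j=f(\omega_j)$. The quotient $\Pi(\omega)/\prod_jf_j$ is the Pfaffian with entries $1+v/(f_if_j)$, with a constant border for odd $N$. Its entries satisfy

$$\Big|\mathcal D\frac v{f_if_j}\Big|=\frac{\big|(2+\mathcal D)v-(\psi(\omega_i)+\psi(\omega_j))\,v\big|}{f_if_j}\le\frac u{f_if_j}\big(\psi_{ij}+\psi(\omega_i)+\psi(\omega_j)\big).$$

By (4.2), the corresponding cofactor divided by the Pfaffian has modulus at most $f_if_j/u$. For $\Psi(\omega)=\pi^{N/2}\,\Pi(\omega)\prod_j\omega_j$ it follows that

$$|\mathcal D\ln\Psi|\le\sum_{i<j}\psi_{ij}+N\sum_j\psi(\omega_j). \tag{5.6}$$

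By (3.6),

$$\Psi(s\omega)=2^{-N}\sum_\sigma\frac{\Delta(E)^2}{\Delta(\omega^2)}\,R(sE).$$

Since $R(sE)\to1$, the ratio $\bar R(\omega)=\Psi(\omega)/\lim_{s\to\infty}\Psi(s\omega)$ is the conditional mean of $R$ under $\mu_{\rm GUE}$, given $\omega$. We integrate (5.6) along the ray, using $\int_1^\infty\psi(sx)\,ds/s=\chi(x)$. This gives

$$-\ln\bar R\le\sum_{i<j}\sum_\pm\chi\Big(\frac{|E_i\pm E_j|}{\sqrt2}\Big)+N\sum_j\chi(|E_j|).$$

The GUE is determinantal with a Hermitian kernel, so its two-point function is at most the product of the one-point functions. The one-point function is at most $\gamma\sqrt{2N}$. Indeed, any $\phi$ in the span of the first $N$ Hermite functions obeys $|\phi(x)|^2\le\|\phi\|_2\|\phi'\|_2\le\sqrt{2N}\|\phi\|_2^2$.

The GUE mean of $-\ln\bar R$ is consequently at most $C\gamma N^{3/2}$. By Jensen's inequality,

$$P_N/\Lambda=\int\bar R\,d\mu_{\rm GUE}\ge e^{-C\gamma N^{3/2}} .$$

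Together with (5.5), this proves the second line of (1.5). By Cauchy–Schwarz it also gives, for every measurable set $S$ of energy configurations,

$$\nu(S)\le e^{C\gamma N^{3/2}}\,\mu_{\rm GUE}(S)^{1/2}. \tag{5.7}$$

## VI. LEVEL STATISTICS

### A. Spacings in the bulk

The prefactor in (5.7) is $e^{o(N)}$ when $\gamma\sqrt N\to0$, and the one in (5.4) is $e^{o(N)}$ when $\gamma\sqrt N\to\infty$. It therefore suffices to show that atypical spacing statistics have exponentially small probability in the reference ensembles. We use Maurey's method [18].

Let $\mu$ be $\mu_{\rm GUE}$ or $\mu_1$, with ordered levels $x_1<\dots<x_N$. Its density is $e^{-U}$ on a convex set, where

$$U(x)=\gamma^2|x|^2-\sum_i\ln(x_{i+1}-x_i)+\text{a convex function}.$$

Put $\xi_i=x_i/L$ and $\ell_i=\ln\big(N(\xi_{i+1}-\xi_i)\big)$. For two configurations $x,x'$,

$$Q(x,x'):=U(x)+U(x')-2U\Big(\frac{x+x'}2\Big)\ge N|\xi-\xi'|^2+2\sum_i\ln\cosh\frac{\ell_i-\ell_i'}2 .$$

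Fix $n$ and a bounded Lipschitz function $\phi$ on $\mathbb R^{n+1}$, and set

$$F(x)=\frac1N\sum_{i\le N-n}\phi(\xi_i,\ell_i,\dots,\ell_{i+n-1}).$$

Then

$$|F(x)-F(x')|\le\frac{C_\phi}N\Big(\sum_i|\xi_i-\xi_i'|+\sum_i\min(1,|\ell_i-\ell_i'|)\Big).$$

Since $2\ln\cosh(t/2)\ge\frac15\min(1,t^2)$, the Cauchy–Schwarz inequality gives $Q(x,x')\ge c_\phi N\,|F(x)-F(x')|^2$.

The Prékopa–Leindler inequality, applied to $1_Se^{-U}$ and $1_{S'}e^{-U}$, yields

$$\mu(S)\,\mu(S')\le\exp\Big(-\inf_{S\times S'}Q\Big).$$

If $F_0$ is a median of $F$ under $\mu$, it follows that

$$\mu\big(|F-F_0|\ge\varepsilon\big)\le4e^{-c_\phi\varepsilon^2N}.$$

Combine this with (5.7) or (5.4), as appropriate. Then $F-F_0\to0$ in probability under $\nu$ as well as under $\mu$. Since $F$ is bounded, its two means have the same limit. Fact (a) now gives (1.2), and the statement about frequencies in (1.3).

It remains to treat the energies when $\gamma\sqrt N\to\infty$. Choose the label $i$ uniformly. The mean number of equal neighboring signatures is $O(\sqrt N/\gamma)=o(N)$. So with probability tending to one, the signatures alternate between the labels $i-2n$ and $i+2n$. On this event the $n$ energies that follow $E_i$ are

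$$\omega_{i+2},\dots,\omega_{i+2n}\quad\text{if }\sigma_i=1,\qquad\qquad-\omega_{i-2},\dots,-\omega_{i-2n}\quad\text{if }\sigma_i=-1 .$$

By the symmetry $H\mapsto-H$, the sign $\sigma_i$ is a fair coin independent of $i$ and $\omega$. Energy gaps are scaled by $\rho$ and frequency gaps by $2\rho$. The scaled energy gaps are therefore half-sums of successive pairs of scaled frequency gaps, read upward or downward. The GOE spacing law is invariant under reversal, so the theorem of Mehta and Dyson in (a) identifies the limit as the GSE law. This completes the proof of (1.3).

### B. The lowest frequencies

Now fix $\gamma$; constants may depend on it. The bound (5.4) is too coarse for individual levels, so we use monotonicity instead.

The function $f$ is decreasing and log-convex, so $|f'/f|\le2/\sqrt\pi$. With (4.3), this shows that $\ln\Pi$ is Lipschitz in each variable with constant $2\kappa<2$. Define the log-gases $d\mu^\pm\propto e^{\pm2\sum x_j}d\mu_1$. The frequency law is $d\nu\propto\Pi\,d\mu_1$, so fact (d) gives

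$$\mu^-\preceq\nu\preceq\mu^+. \tag{6.1}$$

We first compare $\mu^\pm$ with $\mu_1$ on a coarse scale. Translate every level of $\mu_1$ by $b=\gamma^{-2}$. The density of the resulting measure relative to $\mu^+$ is proportional to the nondecreasing function

$$1_{x_1>b}\prod_{i\le j}\Big(1-\frac{2b}{x_i+x_j}\Big).$$

The same is true of the translate of $\mu^-$ relative to $\mu_1$. Hence

$$\mu^+\preceq\mu_1+b,\qquad\mu_1\preceq\mu^-+b. \tag{6.2}$$

To pass to the scale $N^{-1/2}$, put $\delta=N^{-1/10}$ and $J=\lfloor N^{3/4}\rfloor$. By (2.5),

$$\int\Big(\frac{d\mu_{1\pm\delta}}{d\mu_1}\Big)^2d\mu_1=\frac{\mathcal N_{1\pm2\delta}\,\mathcal N_1}{\mathcal N_{1\pm\delta}^2}\to1 .$$

So the total variation distance between $\mu_{1\pm\delta}$ and $\mu_1$ tends to zero.

By (6.2) and $\mu_1\preceq\mu_{1+\delta}$, we can couple $x\sim\mu^+$ and $y\sim\mu_{1+\delta}$ so that $x_j\le y_j+b$ for all $j$. Put $z=(1+2\delta)y$. By fact (c), with probability tending to one, $y_{J+1}$ and $y_{2J}$ both lie between $cN^{1/4}$ and $CN^{1/4}$. On that event, for large $N$,

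$$x_j\le(1+\delta)y_j\quad(j>J),\qquad M:=\sum_{j>J}\big(x_j^{-2}-z_j^{-2}\big)\ge c\,\delta N^{1/4}. \tag{6.3}$$

Fix values of the levels with $j>J$ that satisfy (6.3). We compare the law of the first $J$ levels of $x$, given its remaining levels, with the corresponding law for $z$. Both are log-gases. The quotient of their one-particle weights is proportional to

$$e^{2t}\,t^{-\delta}\,e^{-\gamma^2(1-(1+2\delta)^{-2})t^2}\prod_{j>J}\frac{(x_j^2-t^2)_+}{z_j^2-t^2}\qquad(0<t<z_{J+1}).$$

It vanishes for $t\ge x_{J+1}$. Below that point its logarithmic derivative is at most

$$2-\delta/t-2Mt\le2-2\sqrt{2\delta M}.$$

This is negative for large $N$, since $\delta M\ge cN^{1/20}$. By fact (d), the conditional law for $x$ is stochastically smaller than the one for $z$.

For the opposite bound, couple $x\sim\mu^-$ and $y\sim\mu_{1-\delta}$ so that $x_j\ge y_j-b$, and put $z=(1-2\delta)y$. The inverse quotient of the weights then satisfies the same estimate, with $M=\sum_{j>J}(z_j^{-2}-x_j^{-2})$.

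We average over the remaining levels and use (6.1). For every nondecreasing function $\phi$ of the first $J$ levels with values in $[0,1]$, this gives

$$\int\phi\big((1-2\delta)y\big)\,d\mu_1-o(1)\le\int\phi(\omega)\,d\nu\le\int\phi\big((1+2\delta)y\big)\,d\mu_1+o(1),$$

uniformly in $\phi$. Since $\delta\to0$, the vector $\sqrt N(\omega_1,\dots,\omega_n)$ has the same limit law under $\nu$ as under $\mu_1$.

Finally, under $\mu_1$ the variables $\lambda_j=\gamma^2\omega_j^2$ have density proportional to $\Delta(\lambda)e^{-\sum\lambda_j}$. Translating them gives $\mu_1(\lambda_1>t)=e^{-Nt}$, which proves (1.6).
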